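# The Triangle Inequality for the Matrix-Valued Resistance Metric on Graphs with Euclidean Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filosi, Porcu, Emery, Agostinelli and Alegría extended the resistance metric of a network to a matrix of distances between $p$ variables. We ask whether these distances obey the triangle inequality and, if not, by what factor they miss it. For every choice of the parameters the inequality fails on some network. For two variables, the factor is bounded over all networks. For $p\ge3$, its worst value over networks with at most $n$ vertices has exact order
$$n^{\frac12-\frac{\sqrt{p-1}}{p}}(\log n)^{-3/2},$$
and this order is reached on an interval. The same order governs the sum of the absolute cokriging weights of the underlying field. The cokriging operator is bounded on $\ell_q$, uniformly over networks, if and only if $(1-2/p)^2+(1-2/q)^2\le1$. The main tool is a sharp maximum-norm estimate for the resolvent of a graph Laplacian. Finally, we determine which spectral variants of the construction are metrics on every network.

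## 1 Introduction

### 1.1 Context: Distances between Variables on a Network

Isotropic models for data on a network require a distance. Anderes et al. (2020) obtained one by extending the effective resistance of Klein and Randić (1993) from the vertices to all points of the edges. Their resistance metric $d_R$ is a variogram, so it generates covariance functions. It also satisfies the triangle inequality, so it can be read as a distance.

For $p$ variables, Filosi et al. (2025) introduced a matrix-valued metric $\mathbf D$. The entry $D_{ij}(u,v)$ is the distance between variable $i$ at site $u$ and variable $j$ at site $v$. They derive $\mathbf D$ from two desiderata: the diagonal entries equal $d_R$, and different variables at different vertices are conditionally independent given all the rest. They prove that $\mathbf D$ is symmetric, separates points and generates matrix-valued kernels. They also observe that a cross distance can be smaller than the corresponding marginal one. They neither claim nor refute the triangle inequality.

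Later work has gone in other directions. Bolin and Simas (2026) place $d_R$ in a family of scalar metrics, and Alegría (2026) builds non-stationary matrix-valued kernels. Kajiura and Sato (2026) identify the metrics that arise as resistances of signed Laplacians with those of strict negative type. On the vertices, $\mathbf D$ is the resistance of a signed Laplacian, but their result does not decide whether it is a metric.

### 1.2 Challenge

Let $\Lambda$ be the smallest constant such that
$$D_{il}(u,w)\le\Lambda\,D_{ij}(u,v)+D_{jl}(v,w)\tag{1}$$
for all sites $u,v,w$ and all variables $i,j,l$. Then $\Lambda\ge1$, with equality exactly when the triangle inequality holds. In general, $\Lambda$ is the largest factor by which a displacement is amplified in the distance to a third point. How large can it be?

The question turns out to concern the maximum norm of a function of the Laplacian that has two complex branch points. The $\ell_q$ theory of such functions is well developed: Liskevich and Perelmuter (1995) give the optimal sector for resolvent estimates, and Carbonaro and Dragičević (2017) give a holomorphic functional calculus with the optimal angle. Our problem sits on the boundary of that sector. Passing from the $\ell_q$ resolvent estimate to the maximum norm loses a factor $\log n$ and provides no lower bound. We remove the loss and construct graphs that match the resulting bound.

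### 1.3 Results: Road Map

1. Up to a constant, a cross distance is an average of resistance distances. The weights are the cokriging weights, which may be negative (Propositions 1–3).
2. The cokriging matrix is an integral of resolvents along a circular arc (Proposition 4). We find the exact worst-case order of the resolvent (Theorem 3.1).
3. This gives the order of $\Lambda$ for $p\ge3$, a sharp bound on the weights for $p=2$, and the exact range of $\ell_q$ stability (Theorems 3.2–3.4).
4. We characterise the variants of $\mathbf D$ that are metrics on every graph, and exhibit one that is comparable to $\mathbf D$ (Theorem 3.5 and Corollary 1).

Section 2 gives the background and Section 3 the results. Section 4 describes the extremal graphs, and Section 5 concludes. Proofs are in Appendix A, and Appendix B works out examples with unit edge lengths.

## 2 Mathematical Background

### 2.1 Notation

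Functions of matrices are taken in the spectral sense, never element-wise. We write $\|\cdot\|_q$ for the $\ell_q$ norm and for the induced operator norm. Thus $\|\mathbf M\|_\infty$ is the largest absolute row sum, and $\|\mathbf M\|_\infty\le n^{1/q}\|\mathbf M\|_q$ for $n\times n$ matrices. We put $\mathbf M(x,S):=\sum_{x'\in S}M_{xx'}$. The imaginary unit is $\mathrm i$, and $\asymp$ denotes equality up to positive factors bounded away from $0$ and $\infty$.

The parameters are an integer $p\ge2$, $\alpha>0$ and $\beta\in[0,1]$. We set
$$a:=\alpha p,\qquad c:=\cos\theta:=1-\frac2p\quad\Big(0<\theta\le\frac\pi2\Big),\qquad \gamma_p:=\frac{1-\sin\theta}2=\frac12-\frac{\sqrt{p-1}}p.$$

### 2.2 Graphs with Euclidean edges

A graph with Euclidean edges $\mathcal G$ is a finite, simple, connected graph whose edges are intervals of positive length. Its vertex set $V$ has $n\ge2$ elements. An edge of length $\ell$ has weight $\omega=1/\ell$. We write $\mathbf L$ for the weighted Laplacian and $\boldsymbol\Sigma$ for its Moore–Penrose inverse. The matrices $e^{-t\mathbf L}$, $t\ge0$, are stochastic.

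Let $u$ lie at relative position $t$ on the edge from $x$ to $x'$. Then $\boldsymbol\delta_u\in\mathbb R^V$ has entries $1-t$ at $x$, $t$ at $x'$ and zero elsewhere. Let $B$ be the covariance of independent Brownian bridges on the edges. That is, $B(u,v)=\ell\,(t\wedge t'-tt')$ for points at positions $t,t'$ on one edge, and $B(u,v)=0$ otherwise.

A *Euclidean segment* is a tree with two leaves, that is, an interval with $n$ marked points.

### 2.3 Metrics

The resistance metric is
$$d_R(u,v)=(\boldsymbol\delta_u-\boldsymbol\delta_v)^\top\boldsymbol\Sigma(\boldsymbol\delta_u-\boldsymbol\delta_v)+B(u,u)+B(v,v)-2B(u,v).\tag{2}$$
It is a metric, and on a tree it is the path length (Anderes et al., 2020; Bolin and Simas, 2026). Filosi et al. (2025) define
$$\mathbf Q:=\tfrac12\Big(\mathbf L+\alpha(p-2)\mathbf I+\sqrt{\mathbf L^2-2\alpha(p-2)\mathbf L+\alpha^2p^2\mathbf I}\Big),$$
$$\tilde{\boldsymbol\Sigma}:=\boldsymbol\Sigma+\frac{p-1}{\alpha np^2}\mathbf 1\mathbf 1^\top,\qquad \tilde{\mathbf X}:=\frac{\boldsymbol\Sigma\mathbf Q-\mathbf I}{\alpha(p-1)}+\frac{p^2-p+1}{\alpha np^2(p-1)}\mathbf 1\mathbf 1^\top.$$
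They construct a centred Gaussian field $\boldsymbol Z$ on $\mathcal G$ with
$$\operatorname{Cov}(Z_i(u),Z_j(v))=\begin{cases}\boldsymbol\delta_u^\top\tilde{\boldsymbol\Sigma}\boldsymbol\delta_v+B(u,v),&i=j,\\ \boldsymbol\delta_u^\top\tilde{\mathbf X}\boldsymbol\delta_v+\beta B(u,v),&i\ne j.\end{cases}$$
Their matrix-valued metric is the pseudo-variogram $D_{ij}(u,v):=\operatorname{Var}(Z_i(u)-Z_j(v))$, and $D_{ii}=d_R$. We call such a mapping a *true metric* if it is a metric on $\mathcal G\times\{1,\dots,p\}$.

For $i\ne j$ and $w\in V$, consider the best linear predictor of $Z_j(w)$ from $\{Z_i(x):x\in V\}$ with weights summing to one. These weights form row $w$ of the *cokriging matrix*.

### 2.4 Classes of functions

A function $h$ on $[0,\infty)$ is *completely monotone* if it is the Laplace transform of a finite positive measure on $[0,\infty)$. For continuous $h$, this holds if and only if the divided differences satisfy
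$$(-1)^jh[\lambda_0,\dots,\lambda_j]\ge0\tag{3}$$
for all $j\ge0$ and all distinct positive nodes (Widder, 1941, Chapter IV).

## 3 General Results

### 3.1 Cross Distances as Averages

It is convenient to place $\mathbf D$ in a larger family. Call a continuous function $g:[0,\infty)\to(0,\infty)$ *admissible* if $k(\lambda):=1-\lambda g(\lambda)\ge0$. Put
$$\mathbf G:=g(\mathbf L),\qquad \mathbf P:=k(\mathbf L),\qquad H(u,v):=\boldsymbol\delta_u^\top\mathbf G\boldsymbol\delta_v+(1-\beta)B(u,v),$$
and define $\mathbf D^g$ by
$$D^g_{ii}:=d_R,\qquad D^g_{ij}:=d_R+2H\quad(i\ne j).$$
The matrix $\mathbf P$ is symmetric and its rows sum to one. With $r(\lambda):=\sqrt{\lambda^2-2c\lambda+1}$, we also define
$$g_p(\lambda):=\frac2{\lambda+1+r(\lambda)},\qquad k_p(\lambda):=1-\lambda g_p(\lambda)=\frac{r(\lambda)-\lambda+c}{1+c}.$$
Since $|\lambda-c|<r(\lambda)\le\lambda+1$, we have $k_p>0$ and
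$$(1+\lambda)^{-1}\le g_p(\lambda)\le2(1+\lambda)^{-1}.\tag{4}$$

**Proposition 1.**

1. *For admissible $g$, the mapping $\mathbf D^g$ is a pseudo-variogram. For $i\ne j$,*
$$H(u,u)+H(v,v)\le D^g_{ij}(u,v),\qquad d_R(u,v)\le2D^g_{ij}(u,v).$$
2. *For $g(\lambda)=g_p(\lambda/a)/a$, one has $\mathbf D^g=\mathbf D$, and $\mathbf P=k_p(\mathbf L/a)$ is the cokriging matrix.*

We identify vectors in $\mathbb R^V$ with signed measures on $V$, and write $\varepsilon_w$ for the unit mass at $w\in\mathcal G$.

**Proposition 2.** *Let $\mu_w:=\mathbf P\boldsymbol\delta_w+\beta(\varepsilon_w-\boldsymbol\delta_w)$, a signed measure of total mass one. For $i\ne j$,*
$$D^g_{ij}(u,w)-D^g_{ij}(v,w)=\int\big(d_R(u,x)-d_R(v,x)\big)\,\mu_w(\mathrm dx).\tag{5}$$
*If $\mathcal G$ is a tree and $S$ is the set of vertices on one side of an edge, then the constant in (1) for $\mathbf D^g$ satisfies*
$$\Lambda\ge|2\mathbf P(w,S)-1|,\qquad w\in V.\tag{6}$$

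**Proposition 3.** *For the mapping $\mathbf D$ with $\beta<1$,*
$$\Lambda\le\frac{8+4\|\mathbf P\|_\infty+2a\|\mathbf G\|_\infty}{1-\beta}.$$

### 3.2 Resolvents of Laplacian Matrices

**Proposition 4.** *For $\theta\le\varphi\le2\pi-\theta$, let*
$$\rho(\varphi):=-\mathrm i\,e^{\mathrm i\varphi/2}\,\frac{\sqrt{2(c-\cos\varphi)}}{\pi(1+c)}.$$
*Then, for $\lambda\ge0$,*
$$k_p(\lambda)=\int_\theta^{2\pi-\theta}\frac{\rho(\varphi)\,\mathrm d\varphi}{1-\lambda e^{-\mathrm i\varphi}},\qquad g_p(\lambda)=\int_\theta^{2\pi-\theta}\frac{\rho(\varphi)\,\mathrm d\varphi}{\lambda-e^{\mathrm i\varphi}}.$$

For $p=2$ the arc stays in the closed left half-plane. For $p\ge3$ it enters the right half-plane, where the following estimate applies.

**Theorem 3.1.** *Let $0<\varphi<\pi/2$. Over the Laplacians of graphs with at most $n$ vertices,*
$$\sup_{\mathbf L}\big\|(\mathbf L-e^{\mathrm i\varphi}\mathbf I)^{-1}\big\|_\infty\asymp n^{(1-\sin\varphi)/2}.$$
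*The constants depend only on $\varphi$, and the upper one is bounded on compact subsets of $(0,\pi/2)$.*

### 3.3 Compendium

In this subsection, $\Lambda$ and $\mathbf P$ refer to the mapping $\mathbf D$ of Filosi et al. (2025).

**Theorem 3.2.** *Let $p\ge3$, $\alpha>0$ and $0\le\beta<1$. Over the graphs with Euclidean edges having at most $n$ vertices,*
$$\sup_{\mathcal G}\Lambda\;\asymp\;\sup_{\mathcal G}\|\mathbf P\|_\infty\;\asymp\;\frac{n^{\gamma_p}}{(\log n)^{3/2}},\qquad n\ge2.$$
*The constants depend only on $p$ and $\beta$. The same holds if the suprema are restricted to Euclidean segments.*

For instance, $\gamma_3\approx0.029$, $\gamma_5=1/10$ and $\gamma_{10}=1/5$, so the divergence is slow for small $p$. The lower bound uses only vertices and therefore also holds for $\beta=1$. Neither cycles nor branching are needed for it: it comes from the positions of the vertices of degree two.

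**Theorem 3.3.** *Let $p=2$, $\alpha>0$ and $0\le\beta<1$. Over all graphs with Euclidean edges, $1<\sup_{\mathcal G}\Lambda<\infty$ and*
$$\sup_{\mathcal G}\|\mathbf P\|_\infty=\int_0^\infty\frac{|J_1(t)|}t\,\mathrm dt\approx1.6,$$
*where $J_1$ is the Bessel function of the first kind.*

**Theorem 3.4.** *Let $p\ge2$, $\alpha>0$ and $1\le q\le\infty$. Then $\sup_{\mathcal G}\|\mathbf P\|_q<\infty$ if and only if*
$$\Big(1-\frac2p\Big)^2+\Big(1-\frac2q\Big)^2\le1.$$

When the inequality is strict, sufficiency also follows from the calculus of Carbonaro and Dragičević (2017).

### 3.4 Generalisations

**Theorem 3.5.** *Let $p\ge2$, $\beta\in[0,1]$, and let $g$ be admissible. The following are equivalent:*

1. *$\mathbf D^g$ is a true metric on every graph with Euclidean edges;*
2. *$\mathbf D^g$ is a true metric on every Euclidean segment;*
3. *$\lambda\mapsto1-\beta-\lambda g(\lambda)$ is completely monotone.*

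The link between complete monotonicity and entry-wise positivity of matrix functions is classical; see Micchelli and Willoughby (1979). Identity (5) is what ties it to the triangle inequality.

**Corollary 1.** *Define $D^\circ_{ii}:=d_R$ and, for $i\ne j$,*
$$D^\circ_{ij}(u,v):=d_R(u,v)+2\boldsymbol\delta_u^\top(\mathbf L+\alpha p\,\mathbf I)^{-1}\boldsymbol\delta_v+2B(u,v).$$
*On every graph, $\mathbf D^\circ$ is a pseudo-variogram and a true metric, and*
$$\min\{\tfrac12,1-\beta\}\,D^\circ_{ij}\le D_{ij}\le2D^\circ_{ij}.$$

Filosi et al. (2025) obtain kernels by composing $\mathbf D$ with completely monotone functions and matrix-valued mixtures of them. Those arguments use only that $\mathbf D$ is a pseudo-variogram, so they apply to $\mathbf D^\circ$. The price is their conditional independence desideratum.

## 4 Euclidean Segments

All the lower bounds come from one construction. Fix positive integers $m_0,\dots,m_N$ and positive weights $\omega_0,\dots,\omega_{N-1}$. Form a segment from consecutive blocks $V_0,\dots,V_N$, where $V_j$ has $m_j$ vertices. Edges within a block have length $\epsilon$, and the edge from $V_j$ to $V_{j+1}$ has length $1/\omega_j$. Let $\mathbf L_\epsilon$ be its Laplacian.

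Define the matrix $\mathbf A$ by
$$(\mathbf A\boldsymbol f)_j:=\frac{\omega_{j-1}(f_j-f_{j-1})+\omega_j(f_j-f_{j+1})}{m_j},\qquad \omega_{-1}=\omega_N=0.$$
It is self-adjoint and positive semidefinite for the inner product with weights $m_j$. Define polynomials $y_0,\dots,y_N$ and $\chi$ in $z$ by
$$y_0=1,\qquad \omega_j(y_j-y_{j+1})=z\sum_{i\le j}m_iy_i\quad(j<N),\qquad \chi:=\frac1{m_N}\sum_{j=0}^Nm_jy_j.\tag{7}$$

**Proposition 5.**

1. *If $h:[0,\infty)\to\mathbb C$ is bounded and continuous and $x\in V_i$, then $h(\mathbf L_\epsilon)(x,V_j)\to h(\mathbf A)_{ij}$ as $\epsilon\to0$.*
2. *All zeros of $\chi$ are positive, and $\big[(\mathbf I-\mathbf A/z)^{-1}\big]_{0N}=1/\chi(z)$ for $z\notin[0,\infty)$.*

The first family has vertices at the points $1/b,1/(2b),\dots,1/(Nb)$, and $N$ further vertices bunched at $1/((N+1)b)$.

**Proposition 6.** *Let $b>0$, $m_0=\dots=m_{N-1}=1$, $m_N=N$ and $\omega_j=b(j+1)(j+2)$. Write $\chi_N$ for $\chi$. Locally uniformly in the strip $0<\operatorname{Re}s<1/2$,*
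$$\lim_{N\to\infty}N^s\chi_N\big(bs(1-s)\big)=\frac{2-s}{1-s}\cdot\frac{\Gamma(1-2s)}{\Gamma(1-s)^2\,\Gamma(2-s)}\ne0.$$

Here the $y_j$ are continuous dual Hahn polynomials, and the recurrence is the one attached to the Hilbert $L$-matrix (Štampach, 2022). We derive the little that is needed about them. The second family has geometrically growing blocks.

**Proposition 7.** *Let $\lambda_0,\dots,\lambda_{N-1}$ be distinct and positive, and let $m_j=M^j$ and $\omega_j=\lambda_jM^j$ for an integer $M$. For continuous $h$ and $j<N$,*
$$\lim_{M\to\infty}h(\mathbf A)_{0j}=(-1)^j\lambda_0\cdots\lambda_{j-1}\,h[\lambda_0,\dots,\lambda_j].$$

## 5 Conclusions

The triangle inequality for the matrix-valued resistance metric is governed by the cokriging weights of the field that defines it. With two variables, the negative weights have bounded total mass. With three or more, that mass can grow like a power of the number of vertices, and we have found its exact order. The mapping $\mathbf D^\circ$ removes the defect, keeps the marginal distances, and needs no matrix square root. We have not determined the exact value of $\sup_{\mathcal G}\Lambda$ for $p=2$, nor an upper bound for $\Lambda$ when $\beta=1$.

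## Appendix A: Technical Results and Proofs

**Proof of Proposition 1.**

1. The matrices $\boldsymbol\Sigma\mathbf P$ and $\mathbf G$ are positive semidefinite. Let $Y,M_1,\dots,M_p$ be independent centred Gaussian fields, where $Y$ has covariance $\boldsymbol\delta_u^\top\boldsymbol\Sigma\mathbf P\boldsymbol\delta_v+\beta B(u,v)$ and each $M_i$ has covariance $H$. If $\boldsymbol\eta\perp\mathbf 1$, then $\boldsymbol\eta^\top\boldsymbol\Sigma\mathbf L=\boldsymbol\eta^\top$, and so
$$\boldsymbol\eta^\top\boldsymbol\Sigma\mathbf P=\boldsymbol\eta^\top(\boldsymbol\Sigma-\mathbf G).\tag{8}$$
Taking $\boldsymbol\eta=\boldsymbol\delta_u-\boldsymbol\delta_v$ and using (2), we get
$$d_R(u,v)=\operatorname{Var}(Y(u)-Y(v))+H(u,u)+H(v,v)-2H(u,v).\tag{9}$$
Hence $D^g_{ij}(u,v)=\operatorname{Var}(Y(u)-Y(v))+H(u,u)+H(v,v)$ for $i\ne j$. So $\mathbf D^g$ is the pseudo-variogram of $(Y+M_i)_{i\le p}$. Both inequalities follow, because $2|H(u,v)|\le H(u,u)+H(v,v)$.

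2. By the definition of $\boldsymbol Z$, for $i\ne j$,
$$D_{ij}(u,v)-d_R(u,v)=2\boldsymbol\delta_u^\top(\tilde{\boldsymbol\Sigma}-\tilde{\mathbf X})\boldsymbol\delta_v+2(1-\beta)B(u,v).$$
For the stated $g$ we have $\mathbf G=(\mathbf Q+\alpha\mathbf I)^{-1}$. We check that $\tilde{\boldsymbol\Sigma}-\tilde{\mathbf X}=\mathbf G$ on each eigenvector of $\mathbf L$. On $\mathbf 1$, the left side has eigenvalue
$$\frac1{\alpha(p-1)}-\frac1{\alpha p(p-1)}=\frac1a=g(0).$$
Now let $\lambda>0$ be an eigenvalue of $\mathbf L$, and $\kappa$ the corresponding eigenvalue of $\mathbf Q$. Squaring out the root in the definition of $\mathbf Q$ gives $(\kappa+\alpha)(\lambda+\alpha(p-1)-\kappa)=\alpha(p-1)\lambda$. Thus the left side has eigenvalue
$$\frac{\lambda+\alpha(p-1)-\kappa}{\alpha(p-1)\lambda}=\frac1{\kappa+\alpha},$$
as required.

Finally, let $w\in V$ and $\boldsymbol\eta\perp\mathbf 1$. The covariance of $\sum_x\eta_xZ_i(x)$ with $Z_j(w)-\sum_xP_{wx}Z_i(x)$ is $\boldsymbol\eta^\top(\boldsymbol\Sigma-\mathbf G-\boldsymbol\Sigma\mathbf P)\boldsymbol\delta_w$, which vanishes by (8). These are the normal equations for cokriging. ∎

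**Proof of Proposition 2.** Let $\boldsymbol\eta=\boldsymbol\delta_u-\boldsymbol\delta_v$ and $\Delta(x)=B(u,x)-B(v,x)$. By (2), there is a constant $C$ such that
$$\phi(x):=d_R(u,x)-d_R(v,x)=C-2\boldsymbol\eta^\top\boldsymbol\Sigma\boldsymbol\delta_x-2\Delta(x).$$
The function $\Delta$ vanishes on $V$, and $\int\boldsymbol\delta_x\,\mu_w(\mathrm dx)=\mathbf P\boldsymbol\delta_w$. By (8),
$$\int\phi\,\mathrm d\mu_w=C-2\boldsymbol\eta^\top(\boldsymbol\Sigma-\mathbf G)\boldsymbol\delta_w-2\beta\Delta(w)=\phi(w)+2H(u,w)-2H(v,w).$$
This is (5).

For (6), let $u\notin S$ and $v\in S$ be the ends of the edge. Then $\phi=d_R(u,v)$ on $S$ and $\phi=-d_R(u,v)$ on $V\setminus S$. So (5) equals $(2\mathbf P(w,S)-1)\,d_R(u,v)$. By (1), its absolute value is at most $\Lambda\,d_R(u,v)$. ∎

**Normalisation.** Multiplying all lengths by $t$ and $\alpha$ by $1/t$ multiplies $\mathbf D$ by $t$. It leaves $\Lambda$, $\mathbf P$ and $a\mathbf G$ unchanged. In the rest of this appendix we therefore take $a=1$.

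**Proof of Proposition 3.** The total variation of $\mu_w$ is at most $\|\mathbf P\|_\infty+2$. By (5) and the triangle inequality for $d_R$,
$$D_{il}(u,w)-D_{il}(v,w)\le(\|\mathbf P\|_\infty+2)\,d_R(u,v)$$
for all $i,l$. This settles the case $i=j$ of (1). For $i\ne j$, Proposition 1 gives
$$D_{il}(u,w)-D_{jl}(v,w)\le2(\|\mathbf P\|_\infty+2)D_{ij}(u,v)+2|H(v,w)|,\tag{10}$$
and also $H(v,v)\le D_{ij}(u,v)$. It remains to compare $H(v,w)$ with $H(v,v)$.

Let $\boldsymbol y=(\mathbf I+\mathbf L)^{-1}\boldsymbol\delta_v$, which is non-negative and non-zero. Let $x$ be a vertex where $\boldsymbol y$ is maximal. Then $t:=((\mathbf I+\mathbf L)\boldsymbol y)_x>0$, so $x$ is an end of the edge containing $v$. Let $x'$ be the other end and $\ell$ the length. All terms of $(\mathbf L\boldsymbol y)_x$ are non-negative, so $t\ge(y_x-y_{x'})/\ell$. Therefore
$$\|\boldsymbol y\|_\infty-\boldsymbol\delta_v^\top\boldsymbol y=(1-t)(y_x-y_{x'})\le\ell t(1-t)=B(v,v).$$
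By (4), $\boldsymbol\delta_v^\top\boldsymbol y\le\boldsymbol\delta_v^\top\mathbf G\boldsymbol\delta_v$. Hence $\|\boldsymbol y\|_\infty\le H(v,v)/(1-\beta)$.

Now $\mathbf G\boldsymbol\delta_v=(\mathbf G+\mathbf I-\mathbf P)\boldsymbol y$ and $0\le B(v,w)\le B(v,v)$. It follows that
$$|H(v,w)|\le\Big(\frac{1+\|\mathbf P\|_\infty+\|\mathbf G\|_\infty}{1-\beta}+1\Big)H(v,v).$$
Inserting this in (10) proves the claim. ∎

**Proof of Proposition 4.** The zeros of $z^2-2cz+1$ are the ends of the arc $\{e^{\mathrm i\varphi}:\theta\le\varphi\le2\pi-\theta\}$, which does not meet $[0,\infty)$. So $r$ extends holomorphically to the complement of the arc, with $r(z)=z-c+O(1/z)$ at infinity. The corresponding extension of $k_p$ is bounded and vanishes at infinity.

On the arc, $r^2=-2e^{\mathrm i\varphi}(c-\cos\varphi)$. Moreover, $r>0$ on $(-1,0]$ and $r<0$ on $(-\infty,-1)$. The boundary values from inside and outside the unit circle are therefore
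$$r_{\rm in}=-r_{\rm out}=-\mathrm ie^{\mathrm i\varphi/2}\sqrt{2(c-\cos\varphi)}.$$
Thus $k_p$ has jump $2\pi\rho(\varphi)$ across the arc, and Cauchy's formula gives
$$k_p(\lambda)=\frac1{2\pi\mathrm i}\int_\theta^{2\pi-\theta}\frac{2\pi\rho(\varphi)}{e^{\mathrm i\varphi}-\lambda}\,\mathrm ie^{\mathrm i\varphi}\,\mathrm d\varphi.$$
This is the first identity. At $\lambda=0$ it shows that $\int\rho=1$. The second identity then follows from $g_p=(1-k_p)/\lambda$ and continuity. ∎

Write $\langle\boldsymbol f,\boldsymbol f'\rangle=\sum_xf_x\overline{f'_x}$. For $F:\mathbb C\to\mathbb C$ applied entry by entry,
$$\langle\mathbf L\boldsymbol y,F(\boldsymbol y)\rangle=\sum_{\text{edges }xx'}\omega_{xx'}\,(y_x-y_{x'})\overline{\big(F(y_x)-F(y_{x'})\big)}.\tag{11}$$
The next lemma is the estimate of Liskevich and Perelmuter (1995). We include the proof because its computation is needed again.

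**Lemma A.1.** *Let $2\le q\le\infty$ and $\theta_q:=\arcsin(1-2/q)$. For $\theta_q<\varphi\le\pi$,*
$$\|(\mathbf L-e^{\mathrm i\varphi}\mathbf I)^{-1}\|_q\le\frac1{\sin\min\{\varphi-\theta_q,\pi/2\}}.$$

**Proof.** Let $q<\infty$ and $F(\xi)=|\xi|^{q-2}\xi$. For $\xi\ne0$ and $h\in\mathbb C$, the real differential of $F$ satisfies
$$h\,\overline{\mathrm dF_\xi(h)}=|\xi|^{q-2}\Big(\frac q2|h|^2+\Big(\frac q2-1\Big)h^2\,\frac{\bar\xi}\xi\Big).\tag{12}$$
This lies in the closed convex sector $\mathcal S$ of half-angle $\theta_q$ about the positive axis. Integrating from $y_{x'}$ to $y_x$ shows that each term of (11) lies in $\mathcal S$. With $z=e^{\mathrm i\varphi}$, Hölder's inequality gives
$$\|(\mathbf L-z\mathbf I)\boldsymbol y\|_q\,\|\boldsymbol y\|_q^{q-1}\ge\big|\langle\mathbf L\boldsymbol y,F(\boldsymbol y)\rangle-z\|\boldsymbol y\|_q^q\big|\ge\operatorname{dist}(z,\mathcal S)\,\|\boldsymbol y\|_q^q.$$
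This is the claim. The case $q=\infty$ follows by taking limits. ∎

**Proof of Theorem 3.1.** *Upper bound.* Let $z=e^{\mathrm i\varphi}$ and $q=2/(1-\sin\varphi)$. Then $\theta_q=\varphi$, which is the case that Lemma A.1 just misses. Suppose that
$$\mathbf L\boldsymbol y=z\boldsymbol y+\boldsymbol f,\qquad\|\boldsymbol f\|_\infty\le1,\tag{13}$$
and put $R=\|\boldsymbol y\|_\infty/2$. We may assume $R\ge1$. The plan is to test (13) against two truncations at level $R$, a device familiar from elliptic regularity.

*Step 1: a subcritical moment.* Let $q_0=\max\{2,q-1\}<q$. Lemma A.1 and the power mean inequality give
$$\sum_x|y_x|^{q-1}\le C_\varphi\,n,\qquad C_\varphi:=\big(\sin(\varphi-\theta_{q_0})\big)^{1-q}.\tag{14}$$

*Step 2: the energy above level $R$ is small.* For an edge $xx'$, let $\tau_{xx'}$ be the measure of the set of $t\in[0,1]$ with $|ty_x+(1-t)y_{x'}|>R$. Put
$$\mathcal E:=\sum_{\text{edges }xx'}\omega_{xx'}\tau_{xx'}|y_x-y_{x'}|^2.$$
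The real-linear functional $\mathcal I(\zeta)=\operatorname{Im}(z\bar\zeta)$ is non-negative on the sector $|\arg\zeta|\le\varphi$. It satisfies $\mathcal I(z)=0$ and $\mathcal I(1)=\sin\varphi$.

Let $F_R(\xi)=\min\{|\xi|,R\}^{q-2}\xi$. For $|\xi|<R$, the quantity $h\,\overline{\mathrm d(F_R)_\xi(h)}$ is given by (12) and lies in that sector. For $|\xi|>R$, it equals $R^{q-2}|h|^2$. Integrating in each term of (11), we obtain
$$\mathcal I\big(\langle\mathbf L\boldsymbol y,F_R(\boldsymbol y)\rangle\big)\ge R^{q-2}\,\mathcal E\sin\varphi.$$
The number $\langle\boldsymbol y,F_R(\boldsymbol y)\rangle$ is real, so the term $z\boldsymbol y$ in (13) contributes nothing to the left side. Hence, by (14),
$$R^{q-2}\,\mathcal E\sin\varphi\le|\langle\boldsymbol f,F_R(\boldsymbol y)\rangle|\le C_\varphi\,n.\tag{15}$$

*Step 3: this energy is at least $R^2$.* The map $T(\xi)=(1-R/|\xi|)_+\,\xi$ is 1-Lipschitz and vanishes for $|\xi|\le R$. So $|T(y_x)-T(y_{x'})|\le\tau_{xx'}|y_x-y_{x'}|$. By (11) and (13),
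$$\mathcal E\ge|\langle\mathbf L\boldsymbol y,T(\boldsymbol y)\rangle|\ge\sum_x(|y_x|-1)(|y_x|-R)_+.$$
Every term is non-negative because $R\ge1$. A vertex with $|y_x|=2R$ contributes $(2R-1)R\ge R^2$.

Together with (15), this gives $R^q\le C_\varphi n/\sin\varphi$. That is the upper bound, with a constant continuous in $\varphi$.

*Lower bound.* Take $b=2/\cos\varphi$ and $s=(1+\mathrm ie^{\mathrm i\varphi})/2$. Then
$$bs(1-s)=e^{\mathrm i\varphi},\qquad\operatorname{Re}s=\frac{1-\sin\varphi}2,\qquad\operatorname{Im}s=\frac{\cos\varphi}2.\tag{16}$$
Use the segments of Proposition 6 with $N=\lfloor n/2\rfloor$, which have $2N\le n$ vertices. By Proposition 5 with $h(\lambda)=(1-\lambda e^{-\mathrm i\varphi})^{-1}$, the supremum is at least $1/|\chi_N(e^{\mathrm i\varphi})|$. By Proposition 6, this has order $N^{\operatorname{Re}s}$. ∎

**Proof of Proposition 5.**

1. Write $\mathbf L_\epsilon=\mathbf L'+\epsilon^{-1}\mathbf L''$, where $\mathbf L''$ accounts for the edges within blocks. Let $\boldsymbol f$ be an eigenvector of $\mathbf A$ with eigenvalue $\lambda$, regarded as a function constant on blocks. It suffices to show that $h(\mathbf L_\epsilon)\boldsymbol f\to h(\lambda)\boldsymbol f$.

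The vector $(\mathbf L'-\lambda\mathbf I)\boldsymbol f$ sums to zero on each block, so it equals $\mathbf L''\boldsymbol f'$ for some $\boldsymbol f'$. Then
$$(\mathbf L_\epsilon-\lambda\mathbf I)(\boldsymbol f-\epsilon\boldsymbol f')=-\epsilon(\mathbf L'-\lambda\mathbf I)\boldsymbol f'\to\mathbf 0.$$
For each $\eta>0$ there is $C_\eta$ with $|h(t)-h(\lambda)|\le\eta+C_\eta|t-\lambda|$ for all $t\ge0$. The spectral theorem now gives $(h(\mathbf L_\epsilon)-h(\lambda)\mathbf I)(\boldsymbol f-\epsilon\boldsymbol f')\to\mathbf 0$. Since $h$ is bounded, the claim follows.

2. The recurrence (7) is equivalent to $(\mathbf A\boldsymbol y)_j=zy_j$ for $j<N$. Also, $\sum_jm_j(\mathbf A\boldsymbol f)_j=0$ for every $\boldsymbol f$. If $\chi(z)=0$, these facts force $\mathbf A\boldsymbol y=z\boldsymbol y$, so $z\ge0$. As $\chi(0)>0$, the zeros are positive.

Let $\boldsymbol f$ be the last column of $(\mathbf I-\mathbf A/z)^{-1}$. It satisfies the same recurrence, so $\boldsymbol f=f_0\boldsymbol y$. Summing its defining equations with weights $m_j$ gives $\sum_jm_jf_j=m_N$. Hence $f_0=1/\chi(z)$. ∎

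**Proof of Proposition 6.** Let $\sigma_l=(s)_l(1-s)_l/(l!\,(l+1)!)$, with rising factorials. Then
$$(l+1)(l+2)\sigma_{l+1}-l(l+1)\sigma_l=s(1-s)\sigma_l.$$
We claim that $y_j=\sum_l(-1)^l\binom jl\sigma_l$ at $z=bs(1-s)$. For this sequence, $y_0=1$ and
$$y_j-y_{j+1}=\sum_l(-1)^l\binom jl\sigma_{l+1},\qquad\sum_{i\le j}y_i=\sum_l(-1)^l\binom{j+1}{l+1}\sigma_l.$$
Multiply the first sum by $(j+1)(j+2)$ and use
$$(j+1)(j+2)\binom jl=(l+1)(l+2)\Big[\binom{j+1}{l+1}+\binom{j+1}{l+2}\Big].$$
After a shift of index, the result is $s(1-s)$ times the second sum. This verifies (7).

Let $\operatorname{Be}$ be the beta function. Euler's integrals for $(s)_l/(l+1)!$ and $(1-s)_l/l!$ give
$$y_j=\frac{\int_0^1\!\int_0^1(1-\xi\eta)^j\,\xi^{s-1}(1-\xi)^{1-s}\,\eta^{-s}(1-\eta)^{s-1}\,\mathrm d\xi\,\mathrm d\eta}{\operatorname{Be}(s,2-s)\operatorname{Be}(1-s,s)}.$$
Substitute $\xi=t/(j\eta)$ and multiply by $j^s$. The integrand is then dominated by $|e^{-t}t^{s-1}\eta^{-2s}(1-\eta)^{s-1}|$, which is integrable for $s$ in the strip. Therefore
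$$j^sy_j\to\frac{\Gamma(s)\operatorname{Be}(1-2s,s)}{\operatorname{Be}(s,2-s)\operatorname{Be}(1-s,s)}=\frac{\Gamma(1-2s)}{\Gamma(1-s)^2\Gamma(2-s)}.$$
The convergence is locally uniform by Vitali's theorem. To finish, use $\chi_N=y_N+N^{-1}\sum_{j<N}y_j$ and $N^{s-1}\sum_{1\le j<N}j^{-s}\to1/(1-s)$. ∎

**Proof of Proposition 7.** Put $\lambda_N=0$. As $M\to\infty$, $\mathbf A$ tends to the upper bidiagonal matrix $\mathbf A_\infty$ with diagonal entries $\lambda_j$ and superdiagonal entries $-\lambda_j$. Its eigenvalues are simple, so $h(\mathbf A)\to h(\mathbf A_\infty)$. Newton's interpolation formula gives
$$h(\mathbf A_\infty)=\sum_{j=0}^Nh[\lambda_0,\dots,\lambda_j]\prod_{i<j}(\mathbf A_\infty-\lambda_i\mathbf I).$$
The coordinate vectors satisfy $\boldsymbol e_i^\top(\mathbf A_\infty-\lambda_i\mathbf I)=-\lambda_i\boldsymbol e_{i+1}^\top$. Reading off row $0$ proves the claim. ∎

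**Lemma A.2.** *Let $\chi_N$ be real polynomials with only positive zeros, and let $t_N\to\infty$. Suppose that $e^{t_Ns(\varphi)}\chi_N(e^{\mathrm i\varphi})\to C(\varphi)$ uniformly for $\varphi$ near $\theta$. Here $C$ is continuous with $C(\theta)\ne0$, and $s$ is smooth with $\operatorname{Re}s'(\theta)<0$. Then, for some complex $K\ne0$,*
$$\int_\theta^{2\pi-\theta}\frac{\rho(\varphi)\,\mathrm d\varphi}{\chi_N(e^{\mathrm i\varphi})}=t_N^{-3/2}\operatorname{Re}\big[(K+o(1))\,e^{t_Ns(\theta)}\big].$$

**Proof.** Since $\rho(2\pi-\varphi)=\overline{\rho(\varphi)}$, the integral is twice the real part of the integral over $[\theta,\pi]$. Choose $\eta,\eta'>0$ such that, on $[\theta,\theta+\eta]$, the convergence is uniform, $C$ has no zeros, and
$$\operatorname{Re}\big(s(\varphi)-s(\theta)\big)\le-\eta'(\varphi-\theta).$$
As the zeros of $\chi_N$ are positive, $|\chi_N(e^{\mathrm i\varphi})|$ is non-decreasing on $[0,\pi]$. So the integral over $[\theta+\eta,\pi]$ is $O(e^{t_N(\operatorname{Re}s(\theta)-\eta\eta')})$, which is negligible.

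On $[\theta,\theta+\eta]$, substitute $\varphi=\theta+\xi/t_N$. The ratio $\rho(\varphi)/\sqrt{\varphi-\theta}$ is bounded and has a limit $\rho_0\ne0$ at $\theta$. Dominated convergence gives the claim, with
$$K=\frac{2\rho_0}{C(\theta)}\int_0^\infty\sqrt\xi\,e^{s'(\theta)\xi}\,\mathrm d\xi=\frac{\sqrt\pi\,\rho_0}{C(\theta)\,(-s'(\theta))^{3/2}}.\qquad∎$$

**Proof of Theorem 3.2.** *Upper bound.* We have $|\rho(\varphi)|\le\sqrt{\varphi-\theta}$. Proposition 4 and conjugate symmetry give, for every $q$,
$$\max\{\|\mathbf P\|_q,\|\mathbf G\|_q\}\le2\int_\theta^\pi\sqrt{\varphi-\theta}\;\|(\mathbf L-e^{\mathrm i\varphi}\mathbf I)^{-1}\|_q\,\mathrm d\varphi.\tag{17}$$
Take $q=\infty$ and fix $\theta'\in(\theta,\pi/2)$. On $[\theta,\theta']$ we have $\sin\varphi\ge\sin\theta+(\varphi-\theta)\cos\theta'$. By Theorem 3.1, this range contributes at most a constant times
$$n^{\gamma_p}\int_0^\infty\sqrt\xi\;n^{-(\xi\cos\theta')/2}\,\mathrm d\xi\asymp n^{\gamma_p}(\log n)^{-3/2}.$$
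On $[\theta',\pi]$, apply Lemma A.1 with a fixed exponent $q_1$ satisfying $\theta<\theta_{q_1}<\theta'$. This range contributes $O(n^{1/q_1})$, and $1/q_1<\gamma_p$. So $\|\mathbf P\|_\infty$ and $\|\mathbf G\|_\infty$ obey the stated bound. Proposition 3 transfers it to $\Lambda$.

*Lower bound.* Use the segments of Proposition 6 with $b=2/c$. By (16), the equation $bs(1-s)=e^{\mathrm i\varphi}$ has the solution $s(\theta)=\gamma_p+\mathrm ic/2$ at $\varphi=\theta$. Since $1-2s(\theta)=-\mathrm ie^{\mathrm i\theta}\ne0$, this solution continues smoothly in $\varphi$, with
$$s'(\theta)=\frac{\mathrm ie^{\mathrm i\theta}}{b(1-2s(\theta))}=-\frac c2<0.$$
Propositions 4–6 and Lemma A.2 with $t_N=\log N$ yield
$$k_p(\mathbf A)_{0N}=\frac{N^{\gamma_p}}{(\log N)^{3/2}}\Big(\operatorname{Re}\big(KN^{\mathrm ic/2}\big)+o(1)\Big),\qquad K\ne0.$$

Let $N$ run over the integers between $e^{-6\pi/c}n/2$ and $n/2$. The phase $(c/2)\log N$ then sweeps an interval of length $3\pi-o(1)$ in steps of size $o(1)$. So, for large $n$, one of these $N$ has $\operatorname{Re}(KN^{\mathrm ic/2})\ge|K|/2$.

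Write $V_0=\{x_0\}$. By Proposition 5, for small $\epsilon$ the corresponding segment has $2N\le n$ vertices and
$$\mathbf P(x_0,V_N)\ge c_p\,n^{\gamma_p}(\log n)^{-3/2},$$
where $c_p>0$ depends only on $p$. This bounds $\|\mathbf P\|_\infty$ from below, and (6) does the same for $\Lambda$. For the remaining small $n$, both quantities are at least $1$. ∎

**Proof of Theorem 3.4.** Since $\mathbf P$ is symmetric, duality reduces the claim to $q\ge2$. The condition then reads $\theta_q\le\theta$, or equivalently $1/q\ge\gamma_p$.

If it holds, Lemma A.1 bounds the integrand in (17) by a constant times $(\varphi-\theta)^{-1/2}$. So $\|\mathbf P\|_q$ and $\|\mathbf G\|_q$ are bounded uniformly over graphs. If it fails, then $p\ge3$, and $\|\mathbf P\|_q\ge n^{-1/q}\|\mathbf P\|_\infty$ is unbounded by Theorem 3.2. ∎

**Proof of Theorem 3.5.** Clearly 1 implies 2.

*2 implies 3.* Let $x_0$ be an end vertex of a segment. Applying (6) with $S=\{x_0\}$ and $\Lambda=1$ gives $P_{x_0w}=P_{wx_0}\ge0$ for all $w\in V$. The function $k$ is bounded and continuous, so Propositions 5 and 7 show that it satisfies (3). Hence $k$ is completely monotone. It remains to prove that $\beta\le k(\infty)$.

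Let $w$ lie on the edge at $x_0$, at relative distance $t\in(0,1)$ from $x_0$. By (5),
$$D^g_{12}(x_0,w)-D^g_{12}(w,w)=\big(1-2\mu_w(\{x_0\})\big)\,d_R(x_0,w).$$
The triangle inequality forces $\mu_w(\{x_0\})\ge0$, that is, $(\mathbf P\boldsymbol\delta_w)_{x_0}\ge\beta(1-t)$. Letting $t\to0$ gives $P_{x_0x_0}\ge\beta$.

Now shrink a segment with $n$ vertices by a factor tending to zero. Its non-zero eigenvalues tend to infinity, so $P_{x_0x_0}\to1/n+(1-1/n)k(\infty)$. Letting $n\to\infty$ gives $\beta\le k(\infty)$.

*3 implies 1.* Write $k(\lambda)-\beta=\int e^{-\lambda t}\nu(\mathrm dt)$ with $\nu\ge0$. Then $g(\lambda)=\int_0^\infty e^{-\lambda t}\nu((t,\infty))\,\mathrm dt$. So $\mathbf P-\beta\mathbf I$ and $\mathbf G$ have non-negative entries. It follows that each $\mu_w$ is a probability measure and that $D^g_{ij}\ge d_R$ for all $i,j$. We check (1) with $\Lambda=1$.

- If $i=l$, use $D^g_{ij}\ge d_R$ and the triangle inequality for $d_R$.
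- If $i\ne l$ and $j\ne l$, then $D^g_{il}=D^g_{jl}$. By (5), $D^g_{il}(u,w)-D^g_{jl}(v,w)\le d_R(u,v)\le D^g_{ij}(u,v)$.
- If $i\ne l=j$, exchange $(u,i)$ with $(w,l)$ and use the previous case.

Symmetry is clear. Distinct points have positive distance by Proposition 1, because $H(u,u)>0$. ∎

**Proof of Theorem 3.3.** The proof of Theorem 3.4 with $q=\infty$ bounds $\|\mathbf P\|_\infty$ and $\|\mathbf G\|_\infty$, so $\sup\Lambda<\infty$ by Proposition 3. The function $k_2(\lambda)=\sqrt{\lambda^2+1}-\lambda$ has fourth derivative $-3$ at zero. Thus $k_2-\beta$ is not completely monotone, and $\sup\Lambda>1$ by Theorem 3.5.

Let $f(t)=J_1(t)/t$, which is integrable on $(0,\infty)$. Its Laplace transform is $k_2$ (Gradshteyn and Ryzhik, 2007, formula 6.623.3). Hence $\mathbf P=\int_0^\infty e^{-t\mathbf L}f(t)\,\mathrm dt$, and $\|\mathbf P\|_\infty\le\int|f|$.

For the reverse inequality, apply Propositions 5 and 7. Let all the nodes tend to one value $\lambda>0$, and then let $N\to\infty$. This gives $\sup\|\mathbf P\|_\infty\ge\sum_{j\ge0}|\pi_j|$, where
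$$\pi_j:=\frac{(-\lambda)^j}{j!}k_2^{(j)}(\lambda)=\int_0^\infty e^{-\lambda t}\frac{(\lambda t)^j}{j!}f(t)\,\mathrm dt.$$
Let $\phi$ be continuous with $|\phi|\le1$. By the law of large numbers for Poisson variables and dominated convergence, $\sum_j\phi(j/\lambda)\pi_j\to\int\phi f$ as $\lambda\to\infty$. Taking the supremum over $\phi$ gives $\sup\|\mathbf P\|_\infty\ge\int|f|$. ∎

**Proof of Corollary 1.** The mapping $\mathbf D^\circ$ is $\mathbf D^g$ with $g(\lambda)=k(\lambda)=1/(1+\lambda)$ and $\beta=0$. So Proposition 1 and Theorem 3.5 apply. Write $H^\circ$ for its kernel $H$.

Put $H_\pm=H(u,u)+H(v,v)\pm2H(u,v)$. For $i\ne j$,
$$D_{ij}=\big(d_R-\tfrac12H_-\big)+\tfrac12H_+,$$
and likewise for $D^\circ_{ij}$. By (9), the bracket lies in $[d_R/2,\,d_R]$ in both cases. By (4), $(1-\beta)H^\circ_+\le H_+\le2H^\circ_+$. The comparison follows. ∎

## Appendix B: Worked Examples

In both examples all edges have length one, and $a=\alpha p$ is no longer normalised.

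**Example (short segments).** Let the vertices be $x_1,\dots,x_n$, in order. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\mathbf L$ are distinct and lie in $[0,4)$. In the interpolation polynomial for $\mathbf P$, only the term of degree $n-1$ contributes to the corner entry. By the mean value theorem for divided differences,
$$P_{x_1x_n}=\frac{(-1)^{n-1}k_p^{(n-1)}(\xi)}{a^{n-1}(n-1)!}\qquad\text{for some }\xi\in[0,4/a).$$

- For $p\ge3$, $r'''(\xi)=3(c-\xi)\,r(\xi)^{-5}\sin^2\theta$. So $P_{x_1x_n}<0$ when $n=4$ and $\alpha(p-2)\ge4$.
- For $p=2$, $r''''(\xi)=3(4\xi^2-1)\,r(\xi)^{-7}$. So $P_{x_1x_n}<0$ when $n=5$ and $\alpha\ge4$.

In both cases, (5) gives
$$D_{12}(x_1,x_n)-D_{12}(x_2,x_n)=1-2P_{x_1x_n}>1=D_{11}(x_1,x_2),$$
and the triangle inequality fails.

**Example (binary trees).** Unbounded cokriging weights do not require short edges. Let $p\ge3$ and take the complete binary tree of depth $N$. Let $W_N$ be the total weight given to the leaves when predicting at the root.

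On functions of the depth, $\mathbf L$ acts as $\mathbf A$ with $m_j=2^j$ and $\omega_j=2^{j+1}$. By (7), the sums $S_j=\sum_{i\le j}2^iy_i$ satisfy $S_{j+1}=(3-z)S_j-2S_{j-1}$, with $S_{-1}=0$ and $S_0=1$. For non-real $z$, write $3-z=\zeta+2/\zeta$ with $|\zeta|>\sqrt2$. Then
$$\chi_N(z)=2^{-N}\,\frac{\zeta^{N+1}-(2/\zeta)^{N+1}}{\zeta-2/\zeta}.$$
The number $|\zeta|+2/|\zeta|$ is the mean of the distances from $z$ to $3\pm2\sqrt2$. So $|\zeta|$ has positive derivative along $z=ae^{\mathrm i\varphi}$, $0<\varphi<\pi$.

We may therefore apply Lemma A.2 to $z\mapsto\chi_N(az)$, with $t_N=N$ and $e^s=2/\zeta$. Together with Propositions 4 and 5, it gives
$$W_N=N^{-3/2}\operatorname{Re}\big[(K+o(1))(2/\zeta_0)^N\big],$$
where $\zeta_0$ is the value of $\zeta$ at $z=ae^{\mathrm i\theta}$. Since $\zeta_0$ is not real,
$$\max\{|W_N|,|W_{N+1}|\}\asymp|2/\zeta_0|^NN^{-3/2}\qquad\text{for large }N.$$
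Finally, $|\zeta|<2$ exactly when $(\operatorname{Re}z-3)^2/9+(\operatorname{Im}z)^2<1$. Substituting $z=ae^{\mathrm i\theta}$, we find that $W_N$ is unbounded if and only if
$$\alpha<\frac{6(p-2)}{p^2+32p-32}.$$
For three variables the threshold is $6/73$.
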